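\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\textnormal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\title{How far the utility of an e-value can be tuned to the data:\\ worst-case errors for one and two parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a simple null dominated by the alternative, the optimal e-values of all increasing, strictly concave utilities are ordered by one likelihood ratio.
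Choosing the utility after seeing the data then keeps the Type-I error at the threshold $1/\alpha$ at most $\alpha$.
We determine how much of this survives for composite nulls, in the worst case over problems in which the true distribution has density at most a fixed $B \geq 2$ with respect to a simple alternative.
Choosing the cap of log utility from $[M_0, 2M_0]$, with $M_0 \geq 1/\alpha$, gives an error of exact order $\sqrt{\alpha}$.
Choosing the exponent of power utility from $[h_0, h_1] \subset (-1, 0)$ gives the exact order $\alpha^{(1+h_0)/2} / \log(1/\alpha)$.
Choosing both, from any open set with caps above $1/\alpha$, gives error one.
More generally, every smooth non-degenerate two-parameter family of increasing, strictly concave utilities admits a problem in which the selected evidence is almost surely unbounded under the true null distribution.
With step utilities, unbounded evidence occurs on a half-line in Gaussian equivalence testing.
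\end{abstract}

\section{Introduction}
An e-value $\e$ lets the data pick the level of a test \citep{Grunwald2024, Koning2023}.
The outcome $\e \geq 1/\alpha$ is read as a rejection at level $\alpha$, and if the hypothesis is true then
\begin{align*}
    \Pr(\e \geq 1/\alpha) \leq \alpha.
\end{align*}

To decide which e-value to use, \citet{Koning2024} maximizes the expected utility $\E^Q[U(\e)]$ under an alternative $Q$.
Under regularity conditions, his Neyman--Pearson lemma gives the solution
\begin{align*}
    \e_U = (U')^{-1}\left(\lambda_U \frac{dP_U}{dQ}\right),
\end{align*}
for a constant $\lambda_U$ and a measure $P_U$ that represents the hypothesis $H$.
He recommends adapting $U$ to the application, and offers capped power utilities and step utilities for this purpose.

In this theory the utility is fixed in advance.
Preferences over evidence are rarely that precise.
An analyst may try several members of a family $(U_\theta)$, or several analysts may study the same data.
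If the strongest result is the one that gets reported, then the relevant error is
\begin{align}\label{eq:question}
    \Pr(\e_{U_\theta} \geq 1/\alpha \textnormal{ for some } \theta).
\end{align}

For a simple hypothesis the lemma itself protects against this.
All optimizers increase in the same likelihood ratio, so their rejection regions are nested and \eqref{eq:question} is at most $\alpha$.
For a composite hypothesis, $P_U$ moves with $U$.
One may still hope for a stronger composite lemma, in which similar utilities have almost nested rejection regions.
We determine how far such a strengthening can go.

\subsection{One parameter and two parameters}
Without any restriction on the problem, we find that the Bonferroni bound on \eqref{eq:question} is sharp.
The examples behind this use data that are nearly impossible under $Q$, on which the objective hardly constrains the optimizer.
We therefore assume that the true distribution has density at most $B$ with respect to $Q$.
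Nothing is assumed about the other members of $H$.

Consider the capped power utilities $((z \wedge M)^h - 1)/h$, where $h = 0$ stands for $\log(z \wedge M)$.
For fixed $B \geq 2$ and $\alpha \leq 1/2$, the worst-case value of \eqref{eq:question} is as follows.
\begin{center}
\begin{tabular}{ll}
    \hline
    Chosen after seeing the data & Worst-case error \\
    \hline
    the cap $M \in [M_0, 2M_0]$, with $h = 0$ and $M_0 \geq 1/\alpha$ & of order $\sqrt{\alpha}$ \\
    the exponent $h \in [h_0, h_1] \subset (-1, 0)$, with no cap & of order $\alpha^{(1+h_0)/2}/\log(1/\alpha)$ \\
    the exponent $h \in [h_0, h_1]$, with $h_0 < -1$ and no cap & bounded away from $0$ \\
    both, from any open set with $M > 1/\alpha$ and $h < 1$ & equal to $1$ \\
    \hline
\end{tabular}
\end{center}

In the first row, restoring an error of $\eta$ takes a threshold of order $1/\eta^2$ in place of $1/\eta$.
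One parameter costs half of the evidence on the logarithmic scale.
In the last row, no threshold below the caps helps, however narrow the range of the parameters.
A second parameter can cost all of the evidence.

\subsection{Contributions to the e-value literature}
The lower bounds are not particular to power utilities.
The order $\sqrt{\alpha}$ is a lower bound for every smooth non-degenerate one-parameter family of increasing, strictly concave utilities that uniformly satisfies the log-growth condition of \citet{Koning2024}.
The breakdown for two parameters needs no growth condition, and occurs for every $B > 1$.

Both follow from one construction, Theorem \ref{thm:realization}, which reverses the composite Neyman--Pearson lemma.
It starts from a family of e-values that vary slowly in $\theta$ in a mean-square sense, and builds a single pair $(H, Q)$ in which each is optimal for its own utility.
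Mean-square regularity controls a supremum over an interval but not over a square, and this is the source of the difference between one and two parameters.

These hypotheses are built for the purpose.
Theorem \ref{thm:gaussian} shows that a textbook problem is also affected.
In Gaussian equivalence testing against an off-center alternative, every observation on a half-line yields arbitrarily large evidence for a suitable utility with two steps.

\subsection{Related literature}
The closest work is \citet{Koning2024}, which builds on the log-optimal theory of \citet{LRR2025}.
His discussion points out that composite optimizers need not share a likelihood ratio, without quantifying the consequences.
For classical tests, \citet{Stein1951} showed that most powerful rejection regions at two levels need not be nested.
In the positive direction, \citet{SahaRamdas2026} show that bounded optimal e-values are monotone transformations of one likelihood ratio when a least favorable pair exists.
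The first row of the table measures how badly the resulting nesting can fail without such a pair.
We are not aware of earlier bounds on \eqref{eq:question} for general composite hypotheses, beyond the union bound.

\citet{KoobsKoning2026} derive utility-optimal e-values for equivalence testing from a mixture of the two boundary distributions.
Our Gaussian example uses this form in reverse: it fixes the mixture and then finds the utility.
The idea of recovering a utility from a supporting price is familiar from portfolio theory \citep{DybvigRoss1982}, and Theorem \ref{thm:realization} is in the spirit of revealed preference \citep{Afriat1967}.

In mathematical finance, optimal wealth is known to be continuous in probability as a function of the utility, under suitable conditions \citep{Larsen2009}.
Such results do not control a supremum over utilities.
Our upper bounds sum increments along the parameter, as in the upcrossing bound of \citet{Davies1977}.
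The two-parameter example rests on the classical logarithmic potential in the plane.

\section{From a fixed to a data-driven utility}
\subsection{Background: utility-optimal e-values}\label{sec:background}
A hypothesis $H$ is a set of probability measures, and the alternative $Q$ is a single probability measure.
An e-value is a $[0, \infty]$-valued random variable $\e$, and is valid if $\E^P[\e] \leq 1$ for all $P \in H$.
Following \citet{LRR2025}, we split $Q = Q_a + Q_s$.
Here $Q_s$ is carried by an event that is null under all $P \in H$, and $Q_a$ vanishes on all such events.
A valid $\e^*$ is $U$-optimal if $\E^{Q_a}[U(\e^*) - U(\e)]$ is well-defined and non-negative for every valid $\e$.
This entails that $U(\e^*)$ is finite $Q_a$-almost surely.

Except in Section \ref{sec:step}, a \emph{utility} is a continuous non-decreasing function $U : [0, \infty] \to [-\infty, \infty]$, finite on $(0, \infty)$, with a \emph{cap} $M \in (1, \infty]$ such that $U$ is strictly concave on $(0, M)$ and constant on $[M, \infty]$.
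It is uncapped if $M = \infty$.
We write $U'$ for the right derivative and $\partial U$ for the superdifferential.

Truncating an optimizer at the cap gives another optimizer.
The truncated optimizer is $Q_a$-almost surely unique, since the average of two different ones would be strictly better.
We denote it by $\e_U$.
For a family $(U_\theta)_{\theta \in \Theta}$ we write $\e_\theta$ for the optimizers and $M_\theta$ for the caps.

We use four results of \citet{Koning2024}, numbered as in the version of July 2026.
\begin{enumerate}
    \item[(K1)] (Theorem 3.) Let $\lambda \geq 0$, and let $P^* \ll Q_a$ be a measure with $\E^{P^*}[\e] \leq 1$ for all valid $\e$.
    Let $\e^*$ be valid with $\E^{P^*}[\e^*] = 1$.
    Suppose that, $Q_a$-almost surely, $U(\e^*)$ is finite and $\e^*$ maximizes $U(z) - \lambda (dP^*/dQ_a) z$ over $z \in [0, \infty)$.
    Then $\e^*$ is $U$-optimal.
    \item[(K2)] (Proposition 2.) If $H = \{P\}$ and $\e^*$ is $U$-optimal, then for some $\lambda \geq 0$ it $P$-almost surely maximizes $(dQ_a/dP) U(z) - \lambda z$ over $z \in [0, \infty)$.
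    \item[(K3)] (Corollary 4.) Under the log-growth condition $\sup_{z \geq 1} z U'(z) < \infty$, a $U$-optimal e-value exists for every pair $(H, Q)$.
    \item[(K4)] (Corollary 3.) Let $\e^*$ be $U$-optimal with $\E^{Q_a}[U(\e^*) - U(\e^*/2)] < \infty$, and let $\e$ be valid.
    Then the directional derivative of $U$ at $\e^*$ in the direction $\e - \e^*$ is $Q_a$-integrable with non-positive integral.
\end{enumerate}

\subsection{The post-hoc error}
\begin{dfn}\label{dfn:error}
    Let $\alpha \in (0, 1)$ and $B \in (1, \infty]$.
    The \emph{post-hoc error} of a family of utilities $(U_\theta)_{\theta \in \Theta}$ is
    \begin{align*}
        R_B(\alpha) := \sup P\Big(\max_{\theta \in T} \e_\theta \geq 1/\alpha\Big).
    \end{align*}
    The supremum runs over all finite $T \subseteq \Theta$, all pairs $(H, Q)$ on any sample space for which these optimizers exist, and all $P \in H$ with $P \leq BQ$.
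    For $B = \infty$ the last condition means $P \ll Q$.
\end{dfn}

Since $P \in H$ vanishes on the event that carries $Q_s$, we may replace $Q$ by $Q_a$ in the condition on $P$.
The probability therefore does not depend on the versions of the $\e_\theta$.
In particular, none of our lower bounds comes from null sets or from breaking ties between optimizers.

The following direct consequence of (K2) is our benchmark.
All proofs are in the appendix.

\begin{prp}[Simple hypotheses]\label{prp:simple}
    Let $H = \{P\}$ with $P \ll Q$.
    For any finite family of utilities whose optimizers exist, $P(\max_\theta \e_\theta \geq 1/\alpha) \leq \alpha$.
\end{prp}

\section{Lower bounds for composite hypotheses}
\subsection{Separated families}
A lower bound requires that the parameter actually changes the preferences.
For example, the utilities $\theta \log z$ all have the same optimizer.
We express this through a menu of lotteries over rejection levels, from which an analyst with parameter $\theta$ selects lottery $\theta$ by a quadratic margin.

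\begin{dfn}\label{dfn:separated}
    Let $\Theta \subset \R^d$ be a closed cube with positive side length, and let $\sigma > 0$.
    The family $(U_\theta)$ is \emph{$\sigma$-separated} on $\Theta$ if there are an integer $n$, values $z_i(\theta) \in (1, \infty)$ and positive supergradients $g_i(\theta) \in \partial U_\theta(z_i(\theta))$, $i = 1, \dots, n$, such that for all $\theta, \phi \in \Theta$,
    \begin{align*}
        \frac{1}{n}\sum_{i=1}^n g_i(\theta)(z_i(\phi) - z_i(\theta)) \leq -\sigma |\theta - \phi|^2,
        \qquad
        \frac{1}{n}\sum_{i=1}^n g_i(\theta)(z_i(\theta) - 1) \geq \sigma.
    \end{align*}
    It is \emph{separated} if this holds for some $\sigma > 0$.
\end{dfn}

Separation passes to smaller cubes with the same $\sigma$.
The next lemma shows that it is a mild requirement.
Its assumptions are what we mean by a smooth non-degenerate family.

\begin{lem}[Smooth families]\label{lem:smooth}
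    Let $(U_\theta)$ be indexed by a neighborhood of $\theta_0 \in \R^d$, with $(\theta, z) \mapsto U'_\theta(z)$ positive and continuously differentiable for $z > 0$.
    Suppose there are $a_0, \dots, a_d > 1$ such that
    \begin{align*}
        \theta \mapsto \big(U'_\theta(a_i) / U'_\theta(a_0)\big)_{i=1}^d
    \end{align*}
    has an invertible Jacobian at $\theta_0$.
    Then the family is separated on a cube centered at $\theta_0$.
    One can take $n = d + 1$ and the vectors $z(\theta)$ in any prescribed neighborhood of $(a_0, \dots, a_d)$.
\end{lem}

\subsection{Prescribing the optimal e-values}
We now choose the e-values first and the testing problem second.

\begin{thm}\label{thm:realization}
    Let $(U_\theta)$ be $\sigma$-separated on $\Theta$, and let $T \subseteq \Theta$ be non-empty.
    Let $P_0$ be a probability measure on a space $\Y$, and let $\mu$ be a measure equivalent to $P_0$ with total mass $1 - s$, where $0 < s < 1$.
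    For $\theta \in T$, let $F_\theta : \Y \to (0, \infty]$ be $\mu$-integrable and bounded away from zero, with $\E^{P_0}[F_\theta] \leq 1$.
    Suppose that for all $\theta, \phi \in T$,
    \begin{align}
        \int U'_\theta(F_\theta)(F_\phi - F_\theta)\, d\mu &\leq s\sigma |\theta - \phi|^2, \label{ineq:slow} \\
        \int U'_\theta(F_\theta)(1 - F_\theta)\, d\mu &\leq s\sigma. \label{ineq:mass}
    \end{align}
    Then, after adding finitely many points to $\Y$, there is a pair $(H, Q)$ with $P_0 \in H$ and $Q = \mu$ on $\Y$ such that, for every $\theta \in T$, the optimizer $\e_\theta$ exists and equals $F_\theta \wedge M_\theta$, $P_0$-almost surely.
\end{thm}

For finitely many utilities on a finite space, both conditions hold as soon as $\mu$ is small.
This explains the role of $B$ in Definition \ref{dfn:error}.

\begin{cor}[Bonferroni is sharp if $B = \infty$]\label{cor:bonferroni}
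    Any $k$ members of a separated family, with caps at least $1/\alpha$, have post-hoc error $R_\infty(\alpha) = 1 \wedge k\alpha$.
\end{cor}

\subsection{One parameter}
For finite $B$, condition \eqref{ineq:slow} is a real constraint.
We meet it by letting $F_\theta$ be a spike that slides across the sample space as $\theta$ varies.

\begin{thm}\label{thm:lower}
    Let $(U_\theta)$ be $\sigma$-separated on an interval of length $w$.
    Let $\alpha \in (0, 1)$, and suppose that all caps are at least $1/\alpha$ and that
    \begin{align*}
        U'_\theta(z) \leq K z^{-\gamma}, \quad \textnormal{ for all } \theta \textnormal{ and } 1/2 \leq z \leq 1/\alpha,
    \end{align*}
    where $\gamma > 0$ and $\gamma \neq 2$.
    Then, for $2 \leq B < \infty$,
    \begin{align*}
        R_B(\alpha) \geq c \min\left\{1,\ w \sqrt{B}\, \alpha^{(1 - \gamma/2)^+}\right\},
    \end{align*}
    where $c > 0$ depends only on $\sigma$, $K$ and $\gamma$.
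\end{thm}

\begin{rmk}[Log-growth]
    For $\gamma = 1$, the assumption on $U'_\theta$ is the log-growth condition of (K3), imposed uniformly in $\theta$ and from $z = 1/2$ onwards.
    So for a separated family of uncapped utilities, the condition that secures the existence of optimizers also forces a post-hoc error of order at least $\sqrt{\alpha}$.
    For $\gamma > 2$, the error does not vanish as $\alpha \to 0$.
\end{rmk}

\subsection{Two parameters}
In the plane, a spike of infinite height can slide at an arbitrarily small cost in \eqref{ineq:slow}.

\begin{thm}\label{thm:two}
    Let $(U_\theta)$ be separated on a square $\Theta \subset \R^2$, with $\sup_\theta U'_\theta(1/2) < \infty$.
    For every $B \in (1, \infty)$ there are a pair $(H, Q)$ and $P_0 \in H$ with $P_0 \leq BQ$ such that all optimizers exist and
    \begin{align*}
        P_0(\e_\theta \geq 1/\alpha \textnormal{ for some } \theta \in T) = 1,
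    \end{align*}
    for every countable dense $T \subset \Theta$ and every $\alpha \in (0,1)$ with $1/\alpha \leq \inf_\theta M_\theta$.
    In particular, $R_B(\alpha) = 1$ for these $\alpha$.
    If the utilities are uncapped, then $\sup_{\theta \in T} \e_\theta = \infty$, $P_0$-almost surely.
\end{thm}

By Lemma \ref{lem:smooth}, the theorem applies on a small square to every smooth non-degenerate two-parameter family.
Note that $P_0 \leq BQ$ puts $P_0$ within total variation distance $1 - 1/B$ of $Q$.
The unbounded evidence can therefore come from an experiment that barely distinguishes the truth from the alternative.

\section{Upper bounds for one parameter}
We next show that a single parameter can do only limited harm, provided the utility is curved and depends regularly on it.
The conditions concern the family alone, and not the pair $(H, Q)$.

\begin{thm}\label{thm:upper}
    Let $\Theta$ be a compact interval, and let the utilities $U_\theta$ be uncapped and twice continuously differentiable on $(0, \infty)$.
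    Suppose there are $K \geq 1$ and a continuous $\ell : (0, \infty) \to [1, \infty)$ such that, for all $\theta, \phi \in \Theta$,
    \begin{enumerate}
        \item[(i)] $1/K \leq -z U''_\theta(z) / U'_\theta(z) \leq K$ for $z > 0$,
        \item[(ii)] $|\log U'_\theta(z) - \log U'_\phi(z)| \leq \ell(z) |\theta - \phi|$ for $z > 0$,
        \item[(iii)] $z \ell(z)^2 \leq K$ for $z < 1/2$, and $z U'_\theta(z) \ell(z)^2 \leq K$ for $z \geq 1/2$.
    \end{enumerate}
    Then, for $\alpha \in (0, 1)$ and $B < \infty$,
    \begin{align*}
        R_B(\alpha) \leq \alpha + 11 K^2 \sqrt{B}\, \alpha \int_\Theta \frac{d\theta}{\sqrt{U'_\theta(1/\alpha)}}.
    \end{align*}
    The same quantity bounds the post-hoc error of the utilities $U_\theta(z \wedge M)$, for any common cap $M > 1$.
\end{thm}

A moving cap violates (ii), because the marginal utility jumps at the cap.
It needs a separate argument, based on the concavity of the optimal value in the cap.
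We write $V_h(z) = (z^h - 1)/h$ for $h \neq 0$, and $V_0 = \log$.

\begin{prp}[A moving cap]\label{prp:cap}
    Fix $h \leq 0$, $\alpha \in (0, 1)$ and $M_0 \geq 1/\alpha$.
    The family $V_h(z \wedge M)$, $M \in [M_0, 2M_0]$, satisfies $R_B(\alpha) \leq \alpha + 6\sqrt{B\alpha}$.
\end{prp}

\begin{rmk}[A partial converse to Theorem \ref{thm:realization}]
    Under (i)--(iii), the optimizers of every pair $(H, Q)$ satisfy a symmetrized form of \eqref{ineq:slow} on every event, with the constant $3K^3$.
    See \eqref{ineq:stability}.
    The quadratic rate in \eqref{ineq:slow} is therefore not an artifact of the construction.
\end{rmk}

\section{Applications to utility functions}
\subsection{Log utility and capping}
For capped log utility, the upper and lower bounds match in both $\alpha$ and $B$.

\begin{cor}[Square-root law]\label{cor:log}
    There is an absolute constant $c > 0$ with the following property.
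    For $\alpha \leq 1/2$, $2 \leq B < \infty$ and $M_0 \geq 1/\alpha$, the family $\log(z \wedge M)$, $M \in [M_0, 2M_0]$, satisfies
    \begin{align*}
        c \min\{1, \sqrt{B\alpha}\} \leq R_B(\alpha) \leq \min\{1, 7\sqrt{B\alpha}\}.
    \end{align*}
\end{cor}

\subsection{Power utility}
When the exponent is tuned, the error is governed by the most risk-averse utility in the range.

\begin{cor}\label{cor:power}
    Consider the family $V_h$, $h \in [h_0, h_1]$, where $h_0 < h_1 < 0$.
    Let $\alpha \leq 1/2$ and $2 \leq B < \infty$.
    \begin{enumerate}
        \item If $h_0 > -1$, then $R_B(\alpha)$ lies between two positive multiples of
        \begin{align*}
            \min\left\{1,\ \frac{\sqrt{B}\, \alpha^{(1 + h_0)/2}}{\log(1/\alpha)}\right\}.
        \end{align*}
        \item If $h_0 < -1$, then $R_B(\alpha)$ is bounded from below by a positive constant.
    \end{enumerate}
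    The constants depend only on $h_0$ and $h_1$.
\end{cor}

It may seem odd that cautious utilities are the dangerous ones.
The reason is that they are almost indifferent between large amounts of evidence, so a small change in $h$ suffices to move a tall spike.

\subsection{Power utility and capping}
We now release both parameters of the capped power family.

\begin{cor}\label{cor:both}
    Let $\alpha \in (0, 1)$, and let $\Theta$ be a non-empty open subset of $(1/\alpha, \infty) \times (-\infty, 1)$.
    The family $V_h(z \wedge M)$, $(M, h) \in \Theta$, has $R_B(\alpha) = 1$ for every $B > 1$.
\end{cor}

For example, take $\Theta = (1/\alpha, 2/\alpha) \times (-1/2, -1/4)$ and fix $B < \infty$.
By Proposition \ref{prp:cap}, the error is $O(\alpha^{1/2})$ along each line on which $h$ is constant.
By Theorem \ref{thm:upper}, it is $O(\alpha^{1/4})$ along each line on which $M$ is constant.
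Over the rectangle it equals one.

\subsection{Step utility}\label{sec:step}
Our last example concerns a fixed and familiar hypothesis.
We observe $X \sim N(m, 1)$ and test for equivalence with margin $\Delta$:
\begin{align*}
    H = \{N(m, 1) : |m| \geq \Delta\}, \qquad Q = N(\xi, 1), \qquad 0 < \xi < \Delta.
\end{align*}
We consider utilities that reward rejections at two levels,
\begin{align}\label{eq:step}
    U(z) = c_1 1\{z \geq z_1\} + c_2 1\{z \geq z_2\}, \qquad c_1, c_2 > 0, \quad 1 < z_1 < z_2.
\end{align}

\begin{thm}\label{thm:gaussian}
    For every $x_0 < 0$ and $\alpha \in (0, 1)$, there is a utility \eqref{eq:step} whose optimal e-value is almost everywhere unique and is at least $1/\alpha$ on a neighborhood of $x_0$.
    The same e-value is the unique optimizer for the concave majorant of this utility.
    Consequently, there is a countable family of such utilities whose optimal e-values have supremum $\infty$ almost everywhere on $(-\infty, 0)$.
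\end{thm}

The half-line has probability above $1/2$ for every $m \leq -\Delta$.
For $\Delta = 2$, it has probability about $0.977$ at the boundary point $m = -\Delta$.
This happens even though the problem has a uniformly most powerful test at every level \citep[Section 3.7]{LehmannRomano2022}.

\section{Discussion}
Each utility-optimal e-value is valid, and so is any fixed mixture of them.
Our results concern selection.
For a composite hypothesis, the level can be left to the data but the utility in general cannot.
If a single parameter is left open, Theorem \ref{thm:upper} and Proposition \ref{prp:cap} supply corrections for the families they cover, given a bound $B$.

The hypotheses behind Theorems \ref{thm:lower} and \ref{thm:two} are worst cases.
Only their member $P_0$ is required to have a bounded density, and the other members may have an atom to which $Q$ gives no mass.
We do not know whether the two-parameter breakdown for capped power utilities occurs in a standard model.
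We have also not determined the exact order in Corollary \ref{cor:power} at the boundary values $h_0 = -1$ and $h_1 = 0$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prp:simple}}
\begin{proof}
Let $L = dQ_a/dP$, which is positive $P$-almost surely because $P \ll Q_a$.
Fix a utility $U$ and take $\lambda$ from (K2).
If $\lambda = 0$, then $\e_U$ maximizes $U$ and so equals its cap almost surely.
This contradicts validity, as the cap exceeds $1$.

Hence $\lambda > 0$.
The function $U(z) - (\lambda/L) z$ is strictly concave up to the cap and strictly decreasing after it, so it has at most one maximizer.
This maximizer is non-decreasing in $L$.
Up to a $P$-null set, $\{\e_U \geq 1/\alpha\}$ is therefore the event that $L$ lies in some upper half-line.
Finitely many such events are nested, and the largest has probability at most $\alpha$ by Markov's inequality.
\end{proof}

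\subsection{Proof of Lemma \ref{lem:smooth}}
The menu is a small Euclidean ball, as in the spherical scoring rule.

\begin{proof}
For $z = (z_0, \dots, z_d)$, put $\Gamma(\theta, z) = (U'_\theta(z_i)/U'_\theta(z_0))_{i=1}^d$.
Take a cube centered at $\theta_0$ and a closed ball of radius $r$ around $a = (a_0, \dots, a_d)$, contained in $(1, \infty)^{d+1}$.
If both are small, the Jacobian of $\Gamma$ in $\theta$ stays close to an invertible matrix.
Hence, for some $c > 0$,
\begin{align*}
    |\Gamma(\theta, z) - \Gamma(\phi, z)| \geq c|\theta - \phi|
\end{align*}
on the cube and the ball.
Moreover, $\Gamma$ is Lipschitz in $z$ there, and the $U'_\theta(z_i)$ lie between two positive constants.

Let $z(\theta)$ maximize $\sum_i U_\theta(z_i)$ over the ball.
Put $g_i(\theta) = U'_\theta(z_i(\theta))$ and $\nu(\theta) = g(\theta)/|g(\theta)|$.
The first-order condition gives $z(\theta) = a + r\nu(\theta)$, so that
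\begin{align}\label{eq:ball}
    \langle g(\theta), z(\phi) - z(\theta) \rangle = -\frac{r|g(\theta)|}{2} |\nu(\theta) - \nu(\phi)|^2.
\end{align}
We have $\Gamma(\theta, z(\theta)) = (\nu_i(\theta)/\nu_0(\theta))_{i=1}^d$, and $\nu_0$ is bounded away from zero.
Therefore, for some constant $C$,
\begin{align*}
    c|\theta - \phi|
        &\leq |\Gamma(\theta, z(\theta)) - \Gamma(\phi, z(\phi))| + |\Gamma(\phi, z(\phi)) - \Gamma(\phi, z(\theta))| \\
        &\leq C|\nu(\theta) - \nu(\phi)|.
\end{align*}
Together with \eqref{eq:ball}, this gives the first inequality in Definition \ref{dfn:separated}.
The second holds for small $\sigma$, because every term $g_i(\theta)(z_i(\theta) - 1)$ is bounded from below by a positive constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:realization}}
We attach the menu of Definition \ref{dfn:separated} to the sample space, and put the supporting measure of each intended optimizer into the hypothesis.
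The margin in the menu pays for the left-hand side of \eqref{ineq:slow}.

\begin{proof}
Add points $1, \dots, n$ and $\dagger$ to $\Y$.
Let $Q$ equal $\mu$ on $\Y$, with mass $s/n$ at each point $i$ and no mass at $\dagger$.
For $\theta \in T$, define
\begin{align*}
    (e_\theta, G_\theta) :=
    \begin{cases}
        (F_\theta, U'_\theta(F_\theta)), & \textnormal{on } \Y, \\
        (z_i(\theta), g_i(\theta)), & \textnormal{at } i, \\
        (0, 0), & \textnormal{at } \dagger,
    \end{cases}
\end{align*}
with $G_\theta = 0$ on the null set where $F_\theta = \infty$.
Then $G_\theta$ is non-negative and bounded, and $G_\theta \in \partial U_\theta(e_\theta)$, $Q$-almost surely.
Also, $\lambda_\theta := \E^Q[G_\theta e_\theta]$ is positive and finite.
Combining \eqref{ineq:slow} and \eqref{ineq:mass} with Definition \ref{dfn:separated} gives
\begin{align}\label{ineq:support}
    \E^Q[G_\theta e_\phi] \leq \lambda_\theta, \qquad \E^Q[G_\theta] \leq \lambda_\theta,
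\end{align}
for all $\theta, \phi \in T$.

Define $P^*_\theta$ by $dP^*_\theta/dQ = G_\theta/\lambda_\theta$.
By \eqref{ineq:support} it has mass at most one.
Let $P_\theta$ be the probability measure obtained by placing the missing mass at $\dagger$, and set
\begin{align*}
    H := \{P_0\} \cup \{P_\theta : \theta \in T\}.
\end{align*}
Each $e_\phi$ is valid for $P_0$ by assumption, and for each $P_\theta$ by \eqref{ineq:support} and $e_\phi(\dagger) = 0$.

An event that is null under all of $H$ is $\mu$-null on $\Y$.
It contains none of the points $i$, since $g_i(\theta) > 0$.
Hence $Q_a = Q$.

Since $P^*_\theta \leq P_\theta$, every valid e-value has $P^*_\theta$-integral at most one, and $\E^{P^*_\theta}[e_\theta] = 1$.
The supergradient property says that $e_\theta$ maximizes $U_\theta(z) - \lambda_\theta (dP^*_\theta/dQ) z$, $Q$-almost surely.
By (K1), $e_\theta$ is $U_\theta$-optimal.
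Uniqueness then gives $\e_\theta = e_\theta \wedge M_\theta$, $Q$-almost surely and so $P_0$-almost surely.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bonferroni}}
\begin{proof}
The upper bound is the union bound.
For the lower bound, let $T$ be the set of $k$ parameters and fix $0 < p < \alpha \wedge 1/k$.
Let $\Y = T \cup \{o\}$, and let $P_0$ have mass $p$ at each point of $T$ and the rest at $o$.
Let $F_\theta$ equal $1/\alpha$ at the point $\theta$ and $1 - p/\alpha$ elsewhere, so that $\E^{P_0}[F_\theta] \leq 1$.

Take $\mu = (1 - s)P_0$.
As $s \uparrow 1$, the left-hand sides of \eqref{ineq:slow} and \eqref{ineq:mass} tend to zero.
Since $T$ is finite, both conditions eventually hold.
Theorem \ref{thm:realization} gives $R_\infty(\alpha) \geq kp$, and we let $p \uparrow \alpha \wedge 1/k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We first bound the cost of shifting a spike of height $1/\alpha$.
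We then choose how fast the spike moves and how much probability lies under its path.

\begin{proof}
Throughout, $C$ denotes constants that depend only on $\gamma$.
Define
\begin{align*}
    \delta := \alpha^{\gamma/2}, \qquad
    F(y) := (|y| \vee \delta)^{-2/\gamma} \vee 1, \qquad
    A := 1 \vee \delta^{1 - 2/\gamma} = \alpha^{-(1 - \gamma/2)^+}.
\end{align*}
Then $F = 1/\alpha$ on $[-\delta, \delta]$ and $F = 1$ outside $[-1, 1]$.
As $\gamma \neq 2$, direct integration gives
\begin{align}\label{ineq:spike_mass}
    \int_\R (F(y) - 1)\, dy \leq CA.
\end{align}

\noindent\textit{The cost of a shift.}
We claim that, for all $\theta$ and all $u \in \R$,
\begin{align}\label{ineq:shift}
    J(u) := \int_\R U'_\theta(F(y)) (F(y + u) - F(y))\, dy \leq CKAu^2.
\end{align}
By symmetry we may take $u > 0$.
The function $g(r) = U'_\theta(F(r))$ is non-negative and non-decreasing in $r \geq 0$.
It is constant on $[0, \delta]$ and on $[1, \infty)$, and satisfies $g(r) \leq K(r \vee \delta)^2$.
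Its Stieltjes measure $\nu$ is therefore carried by $[\delta, 1]$, with
\begin{align}\label{ineq:nu}
    \nu([0, r]) \leq Kr^2, \quad \textnormal{ for all } r \geq 0.
\end{align}
For almost every $y$ we have $g(|y|) = g(1) - \nu((|y|, \infty))$.
Since $F(y + u) - F(y)$ integrates to zero, Fubini's theorem gives
\begin{align*}
    J(u) = \int D(r)\, d\nu(r), \qquad D(r) := \int_{-r}^r (F(y) - F(y + u))\, dy.
\end{align*}
For every $r$ we have $D(r) \leq CA$, by \eqref{ineq:spike_mass} and $F \geq 1$.
For $r > 2u$, the evenness of $F$ and its Lipschitz constant on $[r/2, \infty)$ give
\begin{align*}
    D(r) = \int_0^u (F(r - t) - F(r + t))\, dt \leq Cu^2 r^{-1 - 2/\gamma}.
\end{align*}
Applying \eqref{ineq:nu} to $[0, 2u]$ and to the intervals $[2^j\delta, 2^{j+1}\delta)$, we obtain
\begin{align*}
    J(u) \leq CKAu^2 + CKu^2 \sum_{j \geq 0 :\, 2^j\delta \leq 1} (2^j\delta)^{1 - 2/\gamma}.
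\end{align*}
The sum is geometric with ratio different from one, so it is at most $CA$.
This proves \eqref{ineq:shift}. \medskip

\noindent\textit{The testing problem.}
Shift the parameter so that $\Theta = [0, w]$.
Let $\kappa \in (0, 1/12]$ be a constant to be chosen, and put
\begin{align*}
    v := \sqrt{B} \wedge \frac{A}{w}, \qquad p := \frac{\kappa}{A}, \qquad \tau := \frac{1}{2} \wedge \frac{\sigma}{2^{\gamma + 2}K}.
\end{align*}
Let $\Y$ consist of the interval $[-1, vw + 1]$ and one extra point $o$.
On the interval, give $P_0$ the Lebesgue density $p$ and give $\mu$ the density $p/B$.
Choose the masses at $o$ so that $P_0(\Y) = 1$ and $\mu(\Y) = 3/4$, which means $s = 1/4$.
The interval has $P_0$-mass $p(vw + 2) \leq 3\kappa \leq 1/4$.
Hence $P_0(o) \geq 3/4$ and $\mu(o) \geq 1/2$, and so $P_0 \leq B\mu$.

Define $F_\theta(y) = F(y - v\theta)$ on the interval, and $F_\theta(o) = 1 - \tau$.
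The left-hand side of \eqref{ineq:mass} is at most $\tau U'_\theta(1/2) \leq \sigma/4$.
By \eqref{ineq:spike_mass},
\begin{align*}
    \E^{P_0}[F_\theta] \leq 1 + C\kappa - 3\tau/4.
\end{align*}
The interval contains the support of every $F(\,\cdot - v\theta) - 1$.
So by \eqref{ineq:shift}, the left-hand side of \eqref{ineq:slow} equals
\begin{align*}
    \frac{p}{B} J(v(\theta - \phi)) \leq CK\kappa |\theta - \phi|^2.
\end{align*}
All conditions of Theorem \ref{thm:realization} thus hold for some $\kappa$ that depends only on $\sigma$, $K$ and $\gamma$.

In the resulting problem, $\e_\theta = 1/\alpha$ almost everywhere on $[v\theta - \delta, v\theta + \delta]$.
Finitely many of these intervals cover $[0, vw]$.
Therefore,
\begin{align*}
    R_B(\alpha) \geq pvw = \kappa \min\{1, w\sqrt{B}/A\},
\end{align*}
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
\begin{proof}
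Let the family be $\sigma$-separated, let $w$ be the side length of $\Theta$, and put $K = \sup_\theta U'_\theta(1/2)$.
Let $\Y$ be the torus $\R^2/(w\mathbb{Z}^2)$, with uniform distribution $P_0$.
Take $\mu = P_0/B$, so that $s = 1 - 1/B$.

With $r = w/2$, define $f(y) = \log^+(r/|y|)$ on $\R^2$, and let $\widetilde{f} \geq f$ be its periodization.
We will use that, for every $t > 0$,
\begin{align}\label{eq:log_integral}
    \int_{\R^2} \log^+(t/|y|)\, dy = \pi t^2/2.
\end{align}
For a constant $\tau \in (0, 1/2]$ to be chosen, set
\begin{align*}
    F_\theta(y) := 1 - \tau + \tau \widetilde{f}(y - \theta).
\end{align*}
By \eqref{eq:log_integral}, $\E^{P_0}[F_\theta] = 1 - \tau + \tau\pi/8 \leq 1$.
The left-hand side of \eqref{ineq:mass} is at most $K\tau$.

To check \eqref{ineq:slow}, fix $\theta \neq \phi$ and write $u = \theta - \phi$ and $t = |u|$.
The function
\begin{align*}
    k(y) := U'_\theta(1 - \tau) - U'_\theta(1 - \tau + \tau f(y))
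\end{align*}
is radial, takes values in $[0, K]$, and vanishes for $|y| \geq r$.
Since $F_\phi - F_\theta$ integrates to zero over the torus,
\begin{align*}
    \int U'_\theta(F_\theta)(F_\phi - F_\theta)\, d\mu
        &= \frac{\tau}{Bw^2} \int_{\R^2} k(y)(f(y) - \widetilde{f}(y + u))\, dy \\
        &\leq \frac{\tau}{Bw^2} \int_{\R^2} k(y)(f(y) - f(y + u))\, dy.
\end{align*}
The last integral is invariant under rotations of $u$, so we may average it over the circle $|u| = t$.
By the mean value formula for the logarithm, the average of $\log|y + u|$ over this circle is $\log(|y| \vee t)$.
As $f \geq 0$ and $f \geq \log(r/|\cdot|)$, the average of $f(y + u)$ is at least
\begin{align*}
    \log^+\frac{r}{|y| \vee t} \geq f(y) - \log^+\frac{t}{|y|}.
\end{align*}
Using \eqref{eq:log_integral} once more,
\begin{align*}
    \int U'_\theta(F_\theta)(F_\phi - F_\theta)\, d\mu \leq \frac{\pi K \tau}{2Bw^2} |\theta - \phi|^2.
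\end{align*}
For small $\tau$, Theorem \ref{thm:realization} therefore applies to all of $\Theta$.

Now let $T$ be countable and dense.
Outside one $P_0$-null set, $\e_\theta = F_\theta \wedge M_\theta$ for all $\theta \in T$.
Each point $y$ of the torus has a representative in $\Theta$, and $F_\theta(y) \to \infty$ as $\theta$ approaches it.
Hence $\sup_{\theta \in T} F_\theta(y) = \infty$ for every $y$, which proves both almost sure statements.
Exhausting $T$ by finite sets gives $R_B(\alpha) = 1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Both upper bounds pass through the following lemma.
For $z \geq 0$, let $\overline{z}$ be the point of $[1/(2\alpha), 1/\alpha]$ nearest to $z$, and put $\psi(z) = 2\alpha\overline{z} - 1 \in [0, 1]$.
We write $\|\cdot\|$ for the norm of $L^2(Q_a)$.

\begin{lem}\label{lem:maximal}
    Let $\e_0, \dots, \e_N$ be valid, and let $P \in H$ satisfy $P \leq BQ$.
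    Then
    \begin{align*}
        P\Big(\max_i \e_i \geq 1/\alpha\Big) \leq \alpha + 2\sqrt{B\alpha} \sum_{i=1}^N \|\psi(\e_i) - \psi(\e_{i-1})\|.
    \end{align*}
\end{lem}
\begin{proof}
Write $Y_i = \psi(\e_i)$.
Since $\psi(z)^2 \leq \alpha z$, we have $\E^P[Y_i^2] \leq \alpha$.
The indicator of the event is at most
\begin{align*}
    \max_i Y_i^2 \leq Y_0^2 + \sum_{i=1}^N |Y_i - Y_{i-1}|(Y_i + Y_{i-1}).
\end{align*}
Integrate under $P$, apply the Cauchy--Schwarz inequality to each term, and use $P \leq BQ_a$.
\end{proof}

It remains to bound the increments.
We do so by adding the first-order conditions of two optimizers.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The optimizers exist by (K3).
All expectations below are under $Q_a$, which has mass at most one.
We only use the competitors $0$, $1$ and $\e_\phi$.
These respect any common cap, so the argument also covers the capped family, with $U'_\theta$ denoting the derivative before capping. \medskip

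\noindent\textit{The first-order condition.}
Fix $\theta$ and write $U = U_\theta$.
By (i), $U'(t/2) \leq 2^K U'(t)$, and hence
\begin{align*}
    U(z) - U(z/2) \leq 2^{K-1}(U(2z) - U(z)).
\end{align*}
The difference on the right is at most $zU'(z) \leq K$ for $z \geq 1$, and at most $U(2) - U(z)$ for $z < 1$.
Optimality against the constant $1$ shows that $(U(1) - U(\e_\theta))^+$ is integrable.
So (K4) applies.

By (i), $U'(z) \to \infty$ as $z \downarrow 0$.
Integrability of the derivative in the direction of $1$ therefore forces $\e_\theta > 0$ almost surely.
The competitors $0$ and $1$ now show that $\e_\theta U'(\e_\theta)$ and $U'(\e_\theta)$ are integrable, with
\begin{align*}
    \E[U'(\e_\theta)] \leq \E[\e_\theta U'(\e_\theta)] \leq K + \E[U'(\e_\theta)]/2.
\end{align*}
The last step splits at $\e_\theta = 1/2$ and uses (iii).
Hence $\E[U'(\e_\theta)] \leq 2K$, and a second use of (iii) gives
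\begin{align}\label{ineq:moment}
    \E[\e_\theta U'_\theta(\e_\theta) \ell(\e_\theta)^2] \leq K + K\,\E[U'_\theta(\e_\theta)] \leq 3K^2.
\end{align}

\noindent\textit{Comparing two optimizers.}
Fix $\theta, \phi$ and put $\delta = |\theta - \phi|$.
For $a, b > 0$, define
\begin{align*}
    Z(a, b) := (U'_\theta(a) - U'_\phi(b))(b - a), \qquad \rho(a, b) := \frac{|a - b|}{a \vee b}.
\end{align*}
Let $W(a, b)$ equal $bU'_\phi(b)$ if $a \leq b$, and $aU'_\theta(a)$ otherwise.

If $a \leq b$, then (i) and (ii) give
\begin{align*}
    \log\frac{U'_\theta(a)}{U'_\phi(b)} \geq \frac{\log(b/a)}{K} - \delta\ell(b) \geq \frac{\rho}{K} - \delta\ell(b).
\end{align*}
Using $e^x - 1 \geq x$, and the symmetric argument for $a > b$, we find for all $a, b > 0$ that
\begin{align}\label{ineq:pointwise}
    Z \geq W\rho\left(\frac{\rho}{K} - \delta\ell(a \vee b)\right) \geq \frac{W\rho^2}{2K} - \frac{K\delta^2}{2} W \ell(a \vee b)^2.
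\end{align}
By \eqref{ineq:moment}, the negative part of $Z(\e_\theta, \e_\phi)$ has expectation at most $3K^3\delta^2$.
Adding (K4) for $\e_\theta$ against $\e_\phi$ to (K4) for $\e_\phi$ against $\e_\theta$ gives $\E[Z(\e_\theta, \e_\phi)] \leq 0$.
As a consequence,
\begin{align}\label{ineq:stability}
    \E[Z(\e_\theta, \e_\phi)^+] \leq 3K^3\delta^2.
\end{align}

\noindent\textit{Localizing at the threshold.}
We claim that $Z(\overline{a}, \overline{b}) \leq Z(a, b)^+$.
This is clear if $\overline{a} = \overline{b}$.
If $\overline{a} < \overline{b}$, then $a \leq \overline{a} < \overline{b} \leq b$.
Passing from $(\overline{a}, \overline{b})$ to $(a, b)$ then does not decrease either factor of $Z$, and the second factor is positive.
The case $\overline{a} > \overline{b}$ is symmetric.

Apply \eqref{ineq:pointwise} at $(\overline{\e}_\theta, \overline{\e}_\phi)$.
Both arguments exceed $1/2$, so $W\ell^2 \leq K$ by (iii).
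Together with \eqref{ineq:stability}, this yields
\begin{align*}
    \E[(W\rho^2)(\overline{\e}_\theta, \overline{\e}_\phi)] \leq 2K(3K^3 + K^2/2)\delta^2 \leq 7K^4\delta^2.
\end{align*}
With $q := U'_\theta(1/\alpha) \wedge U'_\phi(1/\alpha)$, we also have
\begin{align*}
    (W\rho^2)(\overline{a}, \overline{b}) \geq q\alpha(\overline{a} - \overline{b})^2 = \frac{q}{4\alpha}(\psi(a) - \psi(b))^2.
\end{align*}
Therefore,
\begin{align*}
    \|\psi(\e_\theta) - \psi(\e_\phi)\| \leq \sqrt{28}\, K^2 \sqrt{\alpha/q}\, |\theta - \phi|.
\end{align*}

Finally, apply Lemma \ref{lem:maximal} along a partition of $\Theta$ that contains the given finite set $T$, and let the mesh tend to zero.
By (ii), $\theta \mapsto U'_\theta(1/\alpha)$ is positive and continuous, so the Riemann sums converge.
Since $2\sqrt{28} < 11$, the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{prp:cap}}
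\begin{proof}
For $M > 1$, let $\e_M$ be the optimizer for $V_h(z \wedge M)$, which exists by (K3).
Put $S(M) = \E^{Q_a}[V_h(\e_M)]$.
Comparison with the constant $1$ gives $0 \leq S(M) \leq V_h(M)$, so $V_h(\e_M)$ is integrable and $\e_M > 0$ almost surely.

The value $S(M)$ is the maximum of $\E^{Q_a}[V_h(\e)]$ over valid $\e \leq M$.
Hence $S$ is non-decreasing and concave.
For $M < N$, truncating $\e_N$ at $M$ shows that $S(N) - S(M) \leq V_h(N) - V_h(M)$.
Its right derivative thus satisfies
\begin{align}\label{ineq:slope}
    0 \leq S'(M) \leq M^{h-1}.
\end{align}

For $0 < a \leq b$, integration by parts gives
\begin{align*}
    V_h\left(\frac{a + b}{2}\right) - \frac{V_h(a) + V_h(b)}{2}
        = \frac{1 - h}{2} \int_a^b \min\{z - a, b - z\}\, z^{h-2}\, dz.
\end{align*}
The right-hand side does not increase when $(a, b)$ is replaced by $(\overline{a}, \overline{b})$.
It is therefore at least
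\begin{align*}
    \frac{\alpha^{2-h}}{8}(\overline{b} - \overline{a})^2 = \frac{\alpha^{-h}}{32}(\psi(b) - \psi(a))^2.
\end{align*}
The e-value $(\e_M + \e_N)/2$ is valid and at most $(M + N)/2$.
Hence,
\begin{align*}
    \frac{\alpha^{-h}}{32}\|\psi(\e_M) - \psi(\e_N)\|^2
        &\leq S\left(\frac{M + N}{2}\right) - \frac{S(M) + S(N)}{2} \\
        &\leq \frac{N - M}{4}(S'(M) - S'(N)),
\end{align*}
where the last step is the concavity of $S$.

Now sum along any partition $M_0 < \dots < M_k = 2M_0$.
By the Cauchy--Schwarz inequality and \eqref{ineq:slope},
\begin{align*}
    \sum_{i=1}^k \|\psi(\e_{M_i}) - \psi(\e_{M_{i-1}})\|
        \leq \sqrt{8\alpha^h M_0 S'(M_0)}
        \leq \sqrt{8(\alpha M_0)^h}
        \leq \sqrt{8}.
\end{align*}
Lemma \ref{lem:maximal} and $2\sqrt{8} < 6$ complete the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:log}}
\begin{proof}
The upper bound follows from Proposition \ref{prp:cap} and $\alpha \leq \sqrt{B\alpha}$.

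For the lower bound, write the cap as $\theta M_0$ with $\theta \in [1, 2]$, and define
\begin{align*}
    z_1(\theta) = \theta M_0, \quad z_2(\theta) = M_0\left(1 - \frac{\theta^2}{16}\right), \quad
    g_1(\theta) = \frac{\theta}{8z_2(\theta)}, \quad g_2(\theta) = \frac{1}{z_2(\theta)}.
\end{align*}
Since $M_0 \geq 2$, we have $3/2 \leq 3M_0/4 \leq z_2 < M_0$, and $g_2$ is the derivative of the utility at $z_2$.
Moreover, $0 < g_1 \leq \theta/(6M_0) \leq 1/z_1$, so $g_1$ is a supergradient at the cap.
A direct calculation gives
\begin{align*}
    \langle g(\theta), z(\phi) - z(\theta)\rangle = -\frac{M_0}{z_2(\theta)} \frac{(\theta - \phi)^2}{16} \leq -\frac{(\theta - \phi)^2}{16}.
\end{align*}
Also, $\sum_i g_i(z_i - 1) \geq 1 - 1/z_2 \geq 1/3$.
The family is thus $1/32$-separated for every $M_0 \geq 2$.
Now apply Theorem \ref{thm:lower} with $w = K = \gamma = 1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}
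\begin{proof}
We have $V'_h(z) = z^{h-1}$.
Since $h_1 < 0$, conditions (i)--(iii) of Theorem \ref{thm:upper} hold with $\ell(z) = 1 + |\log z|$ and a constant $K$ that depends only on $h_0$ and $h_1$.
Hence,
\begin{align*}
    R_B(\alpha) \leq \alpha + 11K^2\sqrt{B}\int_{h_0}^{h_1}\alpha^{(1+h)/2}\, dh
        \leq \alpha + 22K^2\frac{\sqrt{B}\,\alpha^{(1+h_0)/2}}{\log(1/\alpha)}.
\end{align*}
The first term is at most the second, because $\sqrt{\alpha}\log(1/\alpha) \leq 1$.
This proves the upper bound.

By Lemma \ref{lem:smooth} with $(a_0, a_1) = (2, 4)$, the family is $\sigma$-separated on $[h_0, h_0 + w_0]$, for some $\sigma > 0$ and $0 < w_0 \leq 1 \wedge (h_1 - h_0)$.

If $h_0 > -1$, restrict to $[h_0, h_0 + w]$ with $w = w_0 \log 2/\log(1/\alpha)$.
On this interval, $z^{h-1} \leq 2z^{h_0 - 1}$ for $z \leq 1/\alpha$.
Theorem \ref{thm:lower} with $K = 2$ and $\gamma = 1 - h_0$ gives the matching lower bound.

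If $h_0 < -1$, shrink $w_0$ so that $\gamma := 1 - h_0 - w_0 > 2$.
Then $z^{h-1} \leq 2z^{-\gamma}$ for $z \geq 1/2$ and $h \in [h_0, h_0 + w_0]$.
Theorem \ref{thm:lower} gives $R_B(\alpha) \geq cw_0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:both}}
\begin{proof}
Fix $(M_0, h_0) \in \Theta$.
The marginal utilities at $1/2$ are locally bounded in the parameters.
By Theorem \ref{thm:two}, it therefore suffices to show separation on $[M_0, M_0 + w] \times [h_0, h_0 + w]$ for small $w > 0$.

Apply Lemma \ref{lem:smooth} to the uncapped family $(V_h)$, with $1 < a_0 < a_1 < M_0$.
For $h$ near $h_0$, this gives vectors $z(h)$ in a compact subset of $(1, M_0)^2$ and gradients $g_i(h) = z_i(h)^{h-1}$ with
\begin{align*}
    \langle g(h), z(\widetilde{h}) - z(h)\rangle \leq -c(h - \widetilde{h})^2,
\end{align*}
for some $c > 0$.
The quantity $A(h) := \langle g(h), z(h)\rangle$ lies between two positive constants.

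We add a third outcome at the cap, and pay for it by scaling the first two.
Put $t(M) = 1 - (M - M_0 + w)^2$, and define
\begin{align*}
    \widehat{z}(M, h) := \big(t(M)z(h),\ M\big), \qquad
    \widehat{g}(M, h) := t(M)^{h-1}\big(g(h),\ -t'(M)A(h)\big).
\end{align*}
Here $1 - 4w^2 \leq t(M) < 1$ and $2w \leq -t'(M) \leq 4w$.
For small $w$, the first two entries of $\widehat{z}$ stay in a compact subset of $(1, M_0)$, and the first two entries of $\widehat{g}$ are the derivatives of the utility there.
The third entry of $\widehat{g}$ lies in $(0, M^{h-1}]$, so it is a supergradient at the cap.

Since $t(\widetilde{M}) - t(M) - t'(M)(\widetilde{M} - M) = -(M - \widetilde{M})^2$, we obtain
\begin{align*}
    &\langle \widehat{g}(M, h), \widehat{z}(\widetilde{M}, \widetilde{h}) - \widehat{z}(M, h)\rangle \\
        &\qquad = t(M)^{h-1}\Big(t(\widetilde{M})\langle g(h), z(\widetilde{h}) - z(h)\rangle - A(h)(M - \widetilde{M})^2\Big).
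\end{align*}
This is at most a negative constant times $(h - \widetilde{h})^2 + (M - \widetilde{M})^2$.
Finally, all terms $\widehat{g}_i(\widehat{z}_i - 1)$ are bounded from below by a positive constant.
Hence the family is separated.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gaussian}}
We choose a mixture of the two boundary distributions for which $x_0$ has the largest likelihood ratio.
We then find two level sets that make both boundary constraints bind, and read off the utility.

\begin{proof}
Write $P_m = N(m, 1)$, $a = \Delta + \xi$ and $b = \Delta - \xi$, so that $a > b > 0$.
Define
\begin{align*}
    L(x) := b e^{-a(x - x_0)} + a e^{b(x - x_0)}.
\end{align*}
This is a positive linear combination of $dP_{-\Delta}/dQ$ and $dP_\Delta/dQ$.
It is strictly convex, with minimum $a + b$ at $x_0$. \medskip

\noindent\textit{Two level sets.}
For $t > a + b$, let $I_t$ be the interval $\{L \leq t\}$, and put $D(t) = P_\Delta(I_t) - P_{-\Delta}(I_t)$.
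Then $D(t)$ has the sign of the midpoint of $I_t$.
The midpoint is continuous in $t$, and tends to $x_0 < 0$ as $t \downarrow a + b$.
It tends to $+\infty$ as $t \to \infty$, because the endpoints are $-(\log t)/a + O(1)$ and $(\log t)/b + O(1)$.
So $D$ has a largest zero $t_*$, and is positive beyond it.

Let $q = e^{-2\Delta x_0} - 1 > 0$.
Since $P_\Delta(I_{t_*}) < 1$, we can fix $t > t_*$ with
\begin{align}\label{ineq:choice_t}
    P_\Delta(I_t) + D(t)/q < 1.
\end{align}
For $s$ slightly above $a + b$ we have $s < t$ and $D(s) < 0$.
Define
\begin{align*}
    \beta_1 := \left(P_\Delta(I_t) + D(t)\frac{P_\Delta(I_s)}{|D(s)|}\right)^{-1}, \qquad
    \beta_2 := \beta_1\frac{D(t)}{|D(s)|}, \qquad
    \e^* := \beta_1 1_{I_t} + \beta_2 1_{I_s}.
\end{align*}
By construction, $\E^{P_\Delta}[\e^*] = \E^{P_{-\Delta}}[\e^*] = 1$.
As $s \downarrow a + b$, we have $D(s) \to 0$ and $|D(s)|/P_\Delta(I_s) \to q$.
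By \eqref{ineq:choice_t}, we can therefore fix $s$ such that $\beta_1 > 1$ and $\beta_2 \geq 1/\alpha$.
In particular, $\e^* \geq 1/\alpha$ on the neighborhood $I_s$ of $x_0$. \medskip

\noindent\textit{Validity.}
We use the classical argument for two-sided hypotheses \citep[Section 3.7]{LehmannRomano2022}.
Let $|m| \geq \Delta$, and write $\Lambda = dP_\Delta/dP_{-\Delta} = e^{2\Delta x}$.
The density $dP_m/dP_{-\Delta}$ is a positive multiple of $\Lambda^{(m + \Delta)/(2\Delta)}$.
The exponent lies outside $(0, 1)$, so this is a convex function of $\Lambda$.
Let $k_0 + k_1\Lambda$ be its chord through the endpoints of $I_t$.
The density lies below the chord on $I_t$ and above it elsewhere, whereas $\e^* - 1$ is positive on $I_t$ and negative elsewhere.
Hence,
\begin{align*}
    \E^{P_m}[\e^* - 1] \leq k_0\,\E^{P_{-\Delta}}[\e^* - 1] + k_1\,\E^{P_\Delta}[\e^* - 1] = 0.
\end{align*}

\noindent\textit{Optimality.}
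In \eqref{eq:step}, take $z_1 = \beta_1$, $z_2 = \beta_1 + \beta_2$, $c_1 = t\beta_1$ and $c_2 = s\beta_2$.
The concave majorant $\overline{U}$ has slope $t$ on $[0, z_1]$, slope $s$ on $[z_1, z_2]$, and slope zero afterwards.
It agrees with $U$ at $0$, $z_1$ and $z_2$.
Apart from the four points where $L \in \{s, t\}$, the value $\e^*(x)$ is thus the unique maximizer of $\overline{U}(z) - L(x)z$, and hence also of $U(z) - L(x)z$.

Every valid $\e$ satisfies $\E^Q[L\e] \leq \E^Q[L\e^*]$, because both boundary constraints bind for $\e^*$.
Therefore,
\begin{align*}
    \E^Q[U(\e^*) - U(\e)] \geq \E^Q[(U(\e^*) - L\e^*) - (U(\e) - L\e)] \geq 0,
\end{align*}
and the last inequality is strict unless $\e = \e^*$ almost everywhere.
The same holds for $\overline{U}$.

For the final claim, cover $(-\infty, 0)$ by countably many of these neighborhoods, for each of the levels $\alpha = 1/2, 1/3, \dots$
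\end{proof}

\end{document}
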